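# Exact Loop-Gain Limits for Filtered Volt-Var and Volt-Watt Control on Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart inverters pass their Volt-Var and Volt-Watt set-points through a local filter. This work determines how steep the curves can be before every such filter fails on some feeder. The setting is linearized DistFlow on balanced radial feeders with unrestricted R/X ratios, monotone Lipschitz curves, and stable strictly proper rational filters chosen without knowledge of the feeder. Steepness is measured by the loop gain $\rho$, for which small-gain criteria require $\rho<1$.

When the curves may be changed occasionally about a common equilibrium, the limit is $\gamma=3.5911\ldots$, the root of $\gamma\ln\gamma=1+\gamma$. For any gain bound below $\gamma$, a bank of first-order lags gives global exponential stability at a feeder-independent rate, even with bounded time-varying delays. Above $\gamma$, for every filter and every minimum time between changes, some feeder can be destabilized. The equilibrium can then also amplify sensor errors exponentially in the feeder depth. For fixed linear curves the limit is $e^2=7.389\ldots$. Ordinary first-order inverters with fixed saturating curves and no delay are globally stable for $\rho<3.10$, whatever their time constants.

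## Nomenclature

| Symbol | Meaning |
|---|---|
| $j^-$, $\operatorname{dep}(j)$ | Parent of bus $j$, number of lines from $j$ to the substation |
| $k\succeq j$ | Control channel $k$ is at or below bus $j$ |
| $w_j$, $u_j$ | Squared voltage, its deviation |
| $y_k$ | Real or reactive power withdrawn by channel $k$ |
| $f_k$, $c_k$, $d_k$ | Control curve, its Lipschitz bound, an actual slope |
| $h_p$, $h_q$ | Volt-Watt and Volt-Var filters |
| $A$, $\rho$ | Gain matrix, loop gain |

## 1 Introduction

### 1.1 Motivation

Steep control curves regulate voltage well, but they can make inverters oscillate against one another. Saha et al. [1] give a slope bound that each inverter can check, and they let an inverter flatten its curves when it detects flicker. They observe that the bound is conservative.

Flattening a curve gives up voltage support, whereas changing the inverter's dynamic response leaves the equilibrium intact. The underlying question is therefore how steep the curves can be when the response is designed as well as possible. Irradiance, adaptation and attackers all alter curves during operation, so the answer should survive such changes.

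### 1.2 Related Literature

The usual criteria are of small-gain type [3, 4] and imply $\rho<1$. The criterion of [1], with slopes evaluated at the operating voltage, implies $\rho<1/\sqrt2$. A spectral radius below one also underlies the recent coordinated design in [9].

For reactive power alone, incremental updates and low-pass filters stabilize steep curves [3, 5, 6]. For both kinds of power, criteria that go further use additional structure. Stanojev et al. [7] treat linear droops with a coupled condition on the two gains. Yuan et al. [8] bound the Volt-Var slope through the distance between the reactance matrix and a multiple of the resistance matrix. I know of no published guarantee beyond $\rho=1$ that covers all radial feeders and all monotone curves.

Several tools below come from other fields. The recursion in Section 5.4 is that of the hard-core model on a tree, and $e^2$ is the large-degree ratio of its uniqueness threshold [11] to Shearer's radius [10]. The use of Montel's theorem there follows Peters and Regts [12]. The storage function in Theorem 3 comes from population games [13, 14]. Theorem 2 combines time-scale separation with Halanay's comparison argument [16].

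### 1.3 Contribution

For the linearized radial model, this work finds the exact limit over all feeder-independent linear filters. It is $\gamma$ for occasionally changed nonlinear curves and $e^2$ for fixed linear curves (Theorem 1).

The number $\gamma$ also separates linear from exponential growth, with depth, of the worst-case sensitivity of the equilibrium (Lemma 1 and Theorem 4). This obstruction applies to any controller that settles on the prescribed curves, even a nonlinear or centralized one.

For the first-order inverters of [1], with fixed saturating curves, the certified gain rises from $0.71$ to $3.10$ (Theorem 3).

### 1.4 Paper Organization

Section 2 gives the network model. Section 3 describes the inverters and proves the central sensitivity estimate. Section 4 states the main theorem and proves stability below the limits. Section 5 constructs feeders that fail above them, and Section 6 discusses the scope of the results.

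## 2 Linearized Branch Flow Equations

The network is a balanced tree rooted at the substation, bus $0$, whose voltage is fixed. Line $j$ joins bus $j$ to $j^-$ and has resistance $r_j>0$ and reactance $x_j>0$.

A *channel* is a Volt-Watt or Volt-Var function at a bus other than $0$. A bus quantity with a channel index, such as $w_k$, is evaluated at that channel's bus. Put $z_{jk}=2r_j$ for a Volt-Watt channel and $z_{jk}=2x_j$ for a Volt-Var channel.

With constant loads, the linearized DistFlow equations [2] are
$$w=\bar w-Zy,\qquad Z_{ik}=\sum_{j\in\mathcal P_i\cap\mathcal P_k}z_{jk},\tag{1}$$
where $\mathcal P_i$ is the set of lines between $i$ and the substation. For deviations, $u=-Zy$ is equivalent to
$$u_0=0,\qquad u_{j^-}-u_j=\sum_{k\succeq j}z_{jk}y_k.\tag{2}$$

## 3 Smart Inverter Models

### 3.1 Inverter modeling assumptions

A curve $f_k$ gives the desired withdrawal as a function of $w_k$. It is *admissible* if:

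- **A1:** $f_k$ is nondecreasing.
- **A2:** $f_k$ is $c_k$-Lipschitz, where $c_k>0$.

These are the assumptions of [1], written for withdrawals and squared voltages. A curve that is $C$-Lipschitz in the voltage and flat below $\underline v$ has $c_k=C/(2\underline v)$.

A *filter* is a real, stable, strictly proper rational function $h$ with $h(0)=1$, taken in a minimal realization. The output $y_k$ is $f_k(w_k)$ passed through $h_p$ or $h_q$, according to the kind of channel. The model in [1] uses $1/(1+Ts)$.

### 3.2 Definitions

The word *feeder* includes the channels and their bounds $c_k$. The gain matrix and the *loop gain* are
$$(A\varphi)_j=\sum_k Z_{jk}c_k\varphi_k,\qquad \rho=\text{spectral radius of }A.$$
Thus $A=RC_p+XC_q$, where $R,X$ are the sensitivity matrices and $C_p,C_q$ are the diagonal matrices of slope bounds. Bounding $\rho$ by column sums shows that the local rule
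$$c_{p,i}\sum_jR_{ij}+c_{q,i}\sum_jX_{ij}<G\quad\text{at every bus }i\tag{3}$$
ensures $\rho<G$.

**Definition.** A pair $(h_p,h_q)$ *tolerates* $G$ if there is a $\tau>0$ for which the following holds on every feeder with $\rho<G$. Whenever the curves are switched among admissible curves through a common equilibrium, with network-wide switching instants at least $\tau$ apart, every trajectory converges to that equilibrium. The case of no switching is included.

For $G_1>\rho$, define $\varphi=(I-A/G_1)^{-1}\mathbf 1\ge\mathbf 1$ and $\varphi_0=1$. Then
$$\varphi_j-\varphi_{j^-}=\sum_{k\succeq j}z_{jk}g_k,\qquad g_k=c_k\varphi_k/G_1.\tag{4}$$

Regard each line as a segment on which $u$ and $\varphi$ are interpolated linearly. Lines with no channel below them carry constant $u$ and $\varphi$ and are ignored. A prime denotes differentiation in $\lambda=-\ln\varphi$, which increases toward the substation. On line $j$, a hat denotes the average over $k\succeq j$ with weights proportional to $z_{jk}g_k$. By (2) and (4),
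$$u'=\varphi\,\widehat{(y/g)}.\tag{5}$$

The constant $\gamma$ enters through
$$F(x)=1+x-x\ln x,\qquad F(0)=1.$$
This function is concave, at most $2$, positive on $[0,\gamma)$ and zero at $\gamma$. Its tangent at $1/x$ gives $F(t)\le1+1/x+t\ln x$. Hence
$$xF(t)-(1+t)\,x\ln x\le F(x)\qquad(x>0,\ t\ge0).\tag{6}$$

**Lemma 1.** *For each $G<\gamma$ there is a $K$ such that every feeder with $\rho<G$ has weights $1\le\omega_j\le K^{\operatorname{dep}(j)}$ with the following property. For all $0\le d_k\le c_k$, the equations $u=-Zy$, $y_k=d_ku_k+\delta_k$ have a unique solution, and*
$$\max_j\frac{|u_j|}{\omega_j}\le K\max_k\frac{|\delta_k|}{c_k\omega_k},\qquad |u_j|\le K\operatorname{dep}(j)\max_k\frac{|\delta_k|}{c_k}.\tag{7}$$

*Proof.* Choose $G_1>G$ and $a>1$ with $aG_1<\gamma$. Put $\theta_0=(a-1)/(2a)$. Let $\theta\in\{0,\theta_0\}$, and scale $\delta$ so that $|\delta_k|\le c_k\varphi_k^\theta$.

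*Step 1: elimination.* At any point, the equations below that point determine each downstream output as $y_k=Y_ku+S_k$. Here $u$ is the voltage at the point and $Y_k\ge0$.

To see this, start with $(Y_k,S_k)=(d_k,\delta_k)$ at the channel's bus. Let $Y=\sum z_{jk}Y_k$ and $S=\sum z_{jk}S_k$ at the lower end of line $j$. At a fraction $t$ up the line, $u=(1+tY)u_j+tS$, so the coefficients become
$$\frac{Y_k}{1+tY},\qquad S_k-\frac{tY_kS}{1+tY}.$$
Setting $u=0$ at the substation gives existence and uniqueness.

Put $\zeta_k=Y_k\varphi/g_k$ and $\sigma_k=S_k\varphi^{1-\theta}/g_k$. Differentiation gives
$$\zeta_k'=-\zeta_k(1+\hat\zeta),\qquad \sigma_k'=-(1-\theta)\sigma_k-\zeta_k\hat\sigma,\qquad u'=\hat\zeta u+\hat\sigma\varphi^\theta.\tag{8}$$
At the channel's bus, $\zeta_k\in[0,G_1]$ and $|\sigma_k|\le G_1$. The bound on $\zeta_k$ persists upstream.

*Step 2: an invariant region.* Let $B=G_1/\min\{1,F(aG_1)\}$. The claim is that
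$$|\sigma_k|\le BF(a\zeta_k)$$
along all of $\mathcal P_k$. By concavity it holds at the channel's bus.

Write $x=a\zeta_k$ and $\hat x=a\hat\zeta$. Using (6) and $-x\ln x\le F(x)/2$,
$$\zeta_kF(\hat x)-[F(x)]'=\frac{xF(\hat x)-(a+\hat x)x\ln x}{a}\le\frac{F(x)-(a-1)x\ln x}{a}\le(1-\theta)F(x).$$
If $\zeta_k=0$, it stays zero and the resulting inequality is immediate.

On a given line put $E_k^\pm=\pm\sigma_k-BF(a\zeta_k)$ and $E=\max\{0,\max_{k,\pm}E_k^\pm\}$. Concavity gives $|\hat\sigma|\le BF(\hat x)+E$. Therefore
$$(E_k^\pm)'\le-(1-\theta)E_k^\pm+G_1E.$$
If $E=0$ at the lower end, Gronwall's inequality gives $E=0$ on the whole line. Induction from the leaves proves the claim.

*Step 3: voltages.* Now $|\hat\sigma|\le2B$ and $\hat\zeta\ge0$. Integrating the last equation of (8) away from the substation yields
$$|u_j|\le2B\int_0^{\ln\varphi_j}e^{\theta t}\,dt.$$
For $\theta=\theta_0$ this is the first bound in (7), with $\omega=\varphi^{\theta_0}$.

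*Step 4: growth of $\varphi$.* For $k\succeq j$, the ratio $\varphi_k/\varphi_j$ is the weight (4) of the subtree rooted at $j$. By the Neumann series, it is nonincreasing in $G_1$. Compare (4) for $G_1$ with (4) for $G$, dividing each by its $\varphi_j$. This gives $1-\varphi_{j^-}/\varphi_j\le G/G_1$. Hence
$$\ln\varphi_j\le\operatorname{dep}(j)\ln\frac{G_1}{G_1-G}.$$
This bounds $\omega_j$ and, with $\theta=0$, gives the second bound in (7). ∎

From now on, $\|u\|=\max|u_j|/\omega_j$ for voltages and $\|y\|=\max|y_k|/(c_k\omega_k)$ for outputs. These norms do not depend on the curves.

For $\rho<G<\gamma$, admissible curves and $0\le\kappa\le1$, the equation
$$w=\bar w-Z(\kappa f(w)+\delta)\tag{9}$$
has a unique solution, which is $K$-Lipschitz in $\delta$. Uniqueness and the Lipschitz bound follow from Lemma 1 applied to secant slopes. Existence follows by raising $\kappa$ from zero in steps smaller than $1/K$, each step being a contraction problem.

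In particular the equilibrium is unique. By (7), sensor errors of size at most $\epsilon$ move $w_j$ by at most $K\operatorname{dep}(j)\,\epsilon$.

## 4 Stability Analysis

**Theorem 1.** *Consider model (1) on all radial feeders, with the curves and filters of Section 3.1.*

*(i) If $G<\gamma$, some pair of filters tolerates $G$. If $G>\gamma$, no pair does.*

*(ii) If $G<e^2$, some pair makes every feeder with $\rho<G$ exponentially stable for all fixed linear admissible curves. If $G>e^2$, no pair does.*

The positive statements are proved in this section and the negative ones in Section 5.

### 4.1 A local policy that reaches $\gamma$

Each channel applies its curve through $N$ parallel lags:
$$y_k=\frac1N\sum_{l=1}^Ny_k^l,\qquad T_{kl}\,\dot y_k^l=f_k\big(w_k(t-D_k(t))+n_k(t)\big)-y_k^l.\tag{10}$$
The delays $D_k(t)\in[0,T_0]$ and the sensor errors $|n_k(t)|\le\bar n$ are continuous. If the lags start in the range of the curve, the output stays in that range.

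**Theorem 2.** *For each $G<\gamma$ and $T_0>0$ there are $N,\Lambda,K',\eta>0$ with the following property. On every feeder with $\rho<G$, for all fixed admissible curves and all $T_{kl}\in[\Lambda^lT_0,2\Lambda^lT_0]$, the distance $\mathcal E(t)=\max_l\|y^l(t)-y^*\|$ from the equilibrium satisfies*
$$\mathcal E(t)\le K'\Big(e^{-\eta t}\sup_{[-T_0,0]}\mathcal E+\bar n\Big).\tag{11}$$

*Proof.* Shift the equilibrium to zero and fix $N\ge4K$. Below, $C$ denotes constants that depend only on $N$.

Using (9), let $u^l$ be the voltage that would result if the $l$ fastest lags had settled:
$$u^l=-\frac1NZ\Big(l\,f(u^l)+\sum_{i>l}y^i\Big).$$
Then $u^0=u$ and $u^N=0$. Put $\varepsilon^l=y^l-f(u^l)$. Both $u^{l-1}$ and $u^l$ solve (9) with $\kappa=(l-1)/N$, for inputs that differ by $\varepsilon^l/N$. The Lipschitz bound gives
$$\|u^{l-1}-u^l\|\le\tfrac14\|\varepsilon^l\|,\qquad \|u^l\|\le\tfrac14\sum_{i>l}\|y^i\|,\qquad \|\dot u^l\|\le\tfrac14\sum_{i>l}\|\dot y^i\|\ \text{ a.e.}\tag{12}$$

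Take $V=\max_l2^{-l}\|\varepsilon^l\|$ as the Lyapunov function. By (12),
$$V/C\le\mathcal E\le CV,\qquad \|u-u^l\|\le2^{l-1}V.$$

For $t\ge T_0$ let $\bar V(t)=\sup_{[t-2T_0,t]}V$. On $[t-T_0,t]$, equation (10) gives $\|\dot y^i\|\le C(\bar V(t)+\bar n)/(\Lambda^iT_0)$. Also,
$$T_{kl}\dot\varepsilon_k^l+\varepsilon_k^l=f_k\big(u_k(t-D_k)+n_k\big)-f_k(u_k^l)-T_{kl}\frac{d}{dt}f_k(u_k^l).$$
By (12), the delay and the last term each contribute at most $c_k\omega_kC(\bar V+\bar n)/\Lambda$. For large $\Lambda$ it follows that
$$\frac{|T_{kl}\dot\varepsilon_k^l+\varepsilon_k^l|}{2^lc_k\omega_k}\le\frac{V+\bar n}{2}+\frac{C(\bar V+\bar n)}{\Lambda}\le\frac34(\bar V+\bar n).\tag{13}$$

Choose $\eta>0$ with $\tfrac34e^{2\eta T_0}+2\eta\Lambda^NT_0<1$. Let $U(t)=U_0e^{-\eta(t-T_0)}+3\bar n$, where $U_0>\bar V(T_0)$. As long as $V\le U$, the right side of (13) is at most $T_{kl}\dot U+U$. Each difference $\pm\varepsilon_k^l/(2^lc_k\omega_k)-U$ therefore stays negative, so $V<U$ for all $t\ge T_0$.

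On $[0,T_0]$, Gronwall's inequality bounds the growth by a feeder-independent factor. This proves (11). ∎

Now take $h_p=h_q=h_N$, where
$$h_N(s)=\frac1N\sum_{l=1}^N\frac1{1+\Lambda^lT_0s},\tag{14}$$
and choose $\tau$ with $K'e^{-\eta\tau}\le\frac12$. Without delays or errors, $\mathcal E$ at least halves between successive switching instants. This proves the positive half of Theorem 1(i).

### 4.2 First-order inverters and linear curves

Both remaining stability results rest on a geometric property of radial networks.

**Lemma 2.** *Let $\rho<G$ and $0<\alpha<\pi/2$. Let $u_j,y_k$ be vectors in a Euclidean space of dimension at least two, with $u=-Zy$. Suppose that for every channel $k$ and every unit vector $\nu$, at angle $\psi$ from $u_k$,*
$$\langle y_k,\nu\rangle\le\frac{c_k|u_k|}{G}\,\sin\alpha\;e^{|\pi/2+\alpha-\psi|\cot\alpha},\tag{15}$$
*where the right side is zero if $u_k=0$. Then $u=0$ and $y=0$.*

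*Proof.* Use (4) with $\rho<G_1<G$, and put $\xi=u/\varphi$. By (5), $\xi'=\xi+\widehat{(y/g)}$. The claim is that each channel with $u_k\ne0$ satisfies
$$|\xi|\ge|\xi_k|\,e^{\angle(\xi_k,\xi)\cot\alpha}\quad\text{along }\mathcal P_k.\tag{16}$$
This holds at the channel's own bus.

Suppose it holds at some point for all such channels below that point, and that there is at least one. Let $\nu$ make the angle $\pi/2+\alpha$ with $\xi$. The triangle inequality for angles gives $|\pi/2+\alpha-\psi|\le\angle(\xi_k,\xi)$. By (15) and (16),
$$\langle y_k/g_k,\nu\rangle\le(G_1/G)\,|\xi|\sin\alpha.$$
This also holds when $u_k=0$, because then $y_k=0$.

Since $\langle\xi,\nu\rangle=-|\xi|\sin\alpha$, it follows that $\langle\xi',\nu\rangle<0$ for every such $\nu$. Equivalently, the component of $\xi'$ along $\xi$ strictly exceeds $\cot\alpha$ times the length of its perpendicular component. For a short distance upstream, $\ln|\xi|$ thus grows at least $\cot\alpha$ times as fast as the direction of $\xi$ turns, and (16) persists.

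Condition (16) is also closed, so it extends along the whole line. Induction from the leaves proves the claim. Since $\xi=0$ at the substation, every $u_k$ vanishes. Hence $y=0$ and $u=0$. ∎

**Theorem 3.** *Let the curves be fixed, admissible and constant outside a bounded interval. Consider*
$$T_k\dot y_k(t)=f_k(w_k(t-D_k))-y_k(t)$$
*with arbitrary $T_k>0$, constant delays $0\le D_k\le\mu T_k$, and continuous initial data in the ranges of the curves. If*
$$\rho<\frac{\sqrt2}{e^{-\pi/4}+2\mu},\tag{17}$$
*then every trajectory converges to the unique equilibrium. For $\mu=0$ the bound is $\sqrt2\,e^{\pi/4}=3.1017\ldots$, and the equilibrium is also Lyapunov stable.*

*Proof.* The outputs stay in the ranges of the curves. Hence $y$ and $\dot y$ are bounded, and $\dot y$ is Lipschitz after $t_0=\max_kD_k$.

Fix a channel and drop its index. Let $\Psi$ be a primitive of $f$, let $\Psi^*$ be its convex conjugate, and put $\tilde w(t)=w(t-D)$. The function $\Psi^*$ is Lipschitz on the range of $f$, so
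$$J=\Psi(\tilde w)+\Psi^*(y)-\tilde wy\ge0$$
is bounded. Choose $w^\circ$ with $f(w^\circ)=y$. Then $T\dot y=f(\tilde w)-f(w^\circ)$, and A1 and A2 give, almost everywhere,
$$\dot J=T\dot y\,\dot{\tilde w}-(\tilde w-w^\circ)\dot y\le T\big(\dot y\,\dot{\tilde w}-\dot y^2/c\big).\tag{18}$$

Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[t_0,t]$, and let $O(1)$ mean bounded as $t\to\infty$. Integrating (18) and shifting time gives
$$|\dot y|^2\le c\langle\dot y(\cdot+D),\dot w\rangle+O(1).$$
The function $T\ddot y+\dot y$ is dominated pointwise in absolute value by $c\dot{\tilde w}$. Thus $T^2|\ddot y|^2\le c^2|\dot w|^2+O(1)$, and
$$|\dot y(\cdot+D)-\dot y|^2\le\mu^2c^2|\dot w|^2+O(1).$$
Combining these estimates,
$$Q_k:=\big|\dot y_k-\tfrac12c_k\dot w_k\big|^2-\big(\tfrac14+\mu\big)c_k^2|\dot w_k|^2\le O(1).\tag{19}$$

Since $\dot w=-Z\dot y$, each $Q_k$ is a linear function of the Gram matrix of the $\dot y_k$. Suppose some vectors $y_k$, with $u=-Zy$, make every $Q_k\le0$. Then
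$$\langle y_k,\nu\rangle\le c_k|u_k|\big(\cos^2(\psi/2)+\mu\big).$$
The function $e^\psi\cos^2(\psi/2)$ is largest on $[0,\pi]$ at $\pi/2$. Hence $\cos^2(\psi/2)\le\frac12e^{-\pi/4}e^{|3\pi/4-\psi|}$. So (15) holds with $\alpha=\pi/4$ and $G$ equal to the bound in (17), and Lemma 2 forces $y=0$.

By compactness of the Gram matrices of trace one, there is therefore a constant $C$ with
$$\sum_k|\dot y_k|^2\le C\max_kQ_k.$$
By (19), $\dot y$ is square integrable. Being Lipschitz, it tends to zero. Every limit point is then an equilibrium, and the equilibrium is unique because $\rho<\gamma$.

If $\mu=0$, then $Q_k\le c_kJ_k(0)/T_k$. With (18), this bounds $\sum J_k(t)$ by a constant times $\sum J_k(0)$. The sum is continuous on the compact state space and vanishes only at the equilibrium, which proves Lyapunov stability. ∎

*Proof of the positive half of Theorem 1(ii).* Use (14) with $\Lambda=2$. For $\operatorname{Re}s\ge0$, the term $1/(1+Ts)$ has real part in $[0,1]$. Its imaginary part has modulus at most $\min\{T|s|,1/(T|s|)\}$. Summing shows that $h_N(s)$ lies within $4/N$ of $[0,1]$.

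A closed-loop eigenvalue $s$ in this half-plane gives a nonzero complex solution of $u=-Zy$, $y_k=d_kh_N(s)u_k$. Regarding $\mathbb C$ as a Euclidean plane,
$$\langle y_k,\nu\rangle\le c_k|u_k|\big(\max\{\cos\psi,0\}+4/N\big).$$
Maximizing $e^{\psi\cot\alpha}\cos\psi$ gives $\cos\psi\le\sin\alpha\,e^{(\pi/2-\alpha-\psi)\cot\alpha}$. Thus (15) holds whenever
$$e^{-2\alpha\cot\alpha}+\frac{4}{N\sin\alpha}\le\frac1G.$$
For $G<e^2$ this is achieved by taking $\alpha$ small and then $N$ large. Lemma 2 then excludes the eigenvalue. ∎

## 5 Worst-Case Feeders

### 5.1 Limit feeders and blocks

In a *limit feeder*, each channel $k$ owns one line of $\mathcal P_k$, and each line has one owner. All lines of $\mathcal P_k$ below the one owned by $k$ belong to channels of the other kind. The coefficients are $z_{jk}=1$ if $k$ owns $j$, and $z_{jk}=0$ otherwise.

Such a model is a limit of true feeders. On line $j$, use the coefficient $\epsilon^{-\operatorname{dep}(j)}$ for the owner's kind of power and $\epsilon$ for the other kind. Multiply the owner's $c_k$ by $\epsilon^{\operatorname{dep}(j)}$. As $\epsilon\to0$, all products $Z_{ik}c_k$ converge to those of the limit feeder.

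In the variables $y_k/c_k$, with the ratios $d_k/c_k$ fixed, the closed loop depends on the network only through these products. Strict inequalities for eigenvalues, and for solutions of nonsingular linear systems, therefore pass to true feeders.

A *block* consists of a top line, its owner (the *head*), and $i\ge0$ child blocks whose heads are of the other kind. The lower end of the top line is the *port*. Below the port, the top lines of children $i,i-1,\dots,1$ are joined in series, in that order. The head sits at the lowest bus of this chain. The rest of each child branches off at that child's port.

Fix $G_1$ and assign a fraction $\ell\in(0,1)$ to each line $j$. Define
$$\varphi_0=1,\qquad\varphi_{j^-}=(1-\ell)\varphi_j,\qquad c_k=G_1\ell\,\varphi_j/\varphi_k\quad(k\text{ owns }j).\tag{20}$$
Then (4) holds, so $A\varphi<G_1\varphi$ and $\rho<G_1$.

Give each channel the static law $y_k=\beta_kc_k(u_k+n_k)$ with $\beta_k\in[0,1]$. Along the chain of a block with head $k$, write
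$$G_1\beta_k(\varphi/\varphi_k)(u_k+n_k)=\zeta u+\sigma.$$
At the head's bus, $(\zeta,\sigma)=(G_1\beta_k,G_1\beta_kn_k)$. The value at the port is called the *pair* of the block. It does not depend on the block's own fraction, and $y_k=\ell(\zeta u_{\rm port}+\sigma)$.

By (2) and (20), moving up across a child with fraction $\ell_c$ and pair $(\zeta_c,\sigma_c)$ gives
$$\zeta^+=\zeta\,\frac{1-\ell_c}{1+\ell_c\zeta_c},\qquad\sigma^+=(1-\ell_c)\sigma-\ell_c\zeta^+\sigma_c.\tag{21}$$
All denominators are positive, so the static equations are nonsingular.

### 5.2 Amplification of sensor errors

**Theorem 4.** *For each $G>\gamma$ there are a constant $\Gamma_0>1$ and feeders with $\rho<G$, linear admissible curves and arbitrarily large depth $H$, with the following property. Suitable constant errors of size at most $\epsilon$ in the channels' sensors move the equilibrium at a bus of depth two by at least $\Gamma_0^H\epsilon$.*

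*Proof.* The construction follows the equality case $t=1/x$ of (6). Fix $\gamma<G_1<G$ and put $a=\gamma/G_1<1$. For a large integer $I$, define
$$x_i=\gamma^{1-2i/I}\quad(0\le i\le I),\qquad 1-\ell_i=\frac{1+ax_i}{1+ax_{i-1}}\quad(1\le i\le I).$$
Note that $x_{I-i}=1/x_i$.

Define blocks $\mathcal B(i,m)$ with $\zeta=x_i/a$ as follows. Unless stated otherwise, $\beta_k=1$ and $n_k=0$.

- $\mathcal B(0,m)$ has no children. Its pair is $(G_1,0)$.
- For $i\ge1$, $\mathcal B(i,0)$ has a single childless child, whose head is called a *probe* and has $n_k=-1$. The child's fraction $\ell_*$ is fixed so that $(1-\ell_*)/(1+\ell_*G_1)\ge x_1/\gamma$. The value $\beta_k\le1$ of the block's own head is chosen to give $\zeta=x_i/a$. Then $\sigma>0$.
- For $i\ge1$, child $j$ of $\mathcal B(i,m+1)$ is $\mathcal B(I-j,m)$ with fraction $\ell_j$, for $j=1,\dots,i$.

In the last case, (21) takes $\zeta$ from $x_{j-1}/a$ to $x_j/a$ at child $j$, by the choice of $\ell_j$.

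Let $(-1)^m\sigma_{i,m}$ be the second entry of the pair of $\mathcal B(i,m)$. Dividing (21) by $1+ax_j$ and summing over the children gives
$$\sigma_{i,m+1}=(1+ax_i)\sum_{j=1}^ix_j\,\sigma_{I-j,m}\int_{x_j}^{x_{j-1}}\frac{dt}{(1+at)^2}.\tag{22}$$

Put $W(t)=tF(1/t)=1+t+\ln t$. This function is increasing and vanishes at $1/\gamma$. The derivative of $F(t)/(1+t)$ is $-W(t)/(1+t)^2$, so
$$F(x)=(1+x)\int_x^\gamma\frac{W(t)}{(1+t)^2}\,dt.$$
The ratio $(1+t)/(1+at)$ is increasing. Hence, for $1/\gamma\le x\le\gamma$,
$$(1+ax)\int_x^\gamma\frac{W(t)}{(1+at)^2}\,dt\ge\frac{\gamma+1}{\gamma+a}\,F(x).\tag{23}$$

Substituting $F(x_{I-j})$ for $\sigma_{I-j,m}$ in (22) gives the left side of (23) at $x=x_i$, with $W(t)$ replaced by $W(x_j)$ on each subinterval. This lowers $W$ by $O(1/I)$. The weighted mean of $W$ on $[x_i,\gamma]$ is at least its positive weighted mean on $[1/\gamma,\gamma]$. The relative loss is therefore $O(1/I)$, uniformly in $i$.

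Fix $I$ so large that the remaining factor $\Gamma$ exceeds one. Induction gives
$$\sigma_{i,m}\ge c_0\Gamma^mF(x_i)$$
for some $c_0>0$.

Finally, make $\mathcal B(I,m)$ the only child of a block attached to the substation. Give both top lines the fraction $\frac12$. Call the new head $\star$ and set $\beta_\star=0$. This limit feeder $\mathcal F_m$ has depth between $m$ and $Im+3$. The channel $\star$ sits at depth two, and
$$|u_\star|=\frac{\sigma_{I,m}}{2+x_I/a}\ge c_1\Gamma^m\tag{24}$$
with $c_1>0$. The theorem follows for any $1<\Gamma_0<\Gamma^{1/I}$ by scaling the errors and passing to true feeders. ∎

### 5.3 Instability from occasional curve changes

The next theorem proves the negative half of Theorem 1(i). The schedule alternately stores a voltage in the probes' filters and lets the feeder amplify it.

**Theorem 5.** *Let $G>\gamma$. For every pair of filters and every $\tau>0$, some feeder with $\rho<G$ has an exponentially growing trajectory under a periodic schedule of linear admissible curves through one equilibrium. Each setting in the schedule is held for at least $\tau$.*

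*Proof.* Take $\mathcal F_m$ with $m$ even and the kind of $\star$ fixed. All probes then have the same kind and the same $c_k$, independently of $m$. The bound $c_\star$ is also independent of $m$, as are all constants below.

Choose a real $s_0>0$ with $h_p(s_0),h_q(s_0)\ge G_1/G$. Put $d_k=\beta_kc_k/h_k(s_0)$, where $h_k$ is the filter of channel $k$. Then enlarge every $c_k$ by the factor $G/G_1$. Now $\rho<G$, and the slopes $d_k$ are admissible.

Let $\xi$ collect the filter states, and let $b_k$ be the input vector of channel $k$. Regard $u_k$ as a linear functional of $\xi$. The state matrix is
$$M(d)=M_0+\sum_kd_kb_ku_k.$$
An *admissible product* is a finite product of exponentials $e^{tM(\cdot)}$ with admissible slopes and durations $t\ge\tau$.

*Step 1: a large response after time $\tau$.* Let $b=\sum_{\text{probes}}b_k$ and $\psi(t)=u_\star e^{tM(d)}b$.

The equation $(s_0-M(d))\xi=b$ reproduces the static system of Theorem 4, with the probe errors multiplied by a nonzero constant. If $\psi$ is bounded, its Laplace transform at $s_0$ equals $u_\star\xi$. So (24) gives $\sup_t|\psi(t)|\ge\text{const}\cdot\Gamma^m$ in all cases.

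In the norm $\max_k|\xi_k|/(c_k\varphi_k)$, the matrix $M(d)$, the vector $b$ and the functional $u_\star$ are bounded uniformly in $m$. This follows from $A\varphi\le G\varphi$, $\varphi\ge1$ and $\varphi_\star=4$. Hence $\psi$ is uniformly bounded on $[0,\tau]$. There are therefore times $t_m\ge\tau$ with $|\psi(t_m)|\to\infty$.

*Step 2: sampling operators.* Let $\mathcal S$ be either $\{\star\}$ or the set of probes, and put $B_{\mathcal S}=\sum_{k\in\mathcal S}b_ku_k$. The claim is that $B_{\mathcal S}$ is a finite linear combination of admissible products, with coefficients independent of $m$.

For $0<\beta<c_k$ and $t_1,t_2,t_3>\tau$, consider
$$E=e^{t_3M_0}\big(e^{t_2(M_0+\beta B_{\mathcal S})}-e^{t_2M_0}\big)e^{t_1M_0}.$$
This is a difference of two admissible products. Both $E$ and $B_{\mathcal S}$ have zero rows outside $\mathcal S$.

For $k\in\mathcal S$, no other member of $\mathcal S$ owns a line of $\mathcal P_k$. Form a vector from $\xi_k$ and the two sums, one for each kind, of the states of the other owners on $\mathcal P_k$. Under $M_0+\beta B_{\mathcal S}$ this vector obeys a closed linear system that depends on neither $k$ nor $m$. It suffices to find the combination in that fixed system.

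There, $E$ is an entire function of $(\beta,t_1,t_2,t_3)$, and $\partial_\beta\partial_{t_2}E=B_{\mathcal S}$ at the origin. A linear functional that annihilates $E$ on the open parameter set annihilates it everywhere, and hence annihilates $B_{\mathcal S}$. This proves the claim.

*Step 3: closing the loop.* Choose $t_0\ge\tau$ at which the impulse response $\check h$ of the filter of $\star$ is nonzero. Since $\star$ owns the first line, the state $e^{t_0M_0}b_\star$ produces the voltage $-\check h(t_0)$ at every probe. Thus
$$P=B_{\{\star\}}\,e^{t_mM(d)}\,B_{\rm probes}\,e^{t_0M_0}\quad\text{satisfies}\quad Pb_\star=-\check h(t_0)\psi(t_m)\,b_\star.$$

By Step 2, $P=\sum_i\alpha_i\Phi_i$ for finitely many admissible products $\Phi_i$, with $\sum|\alpha_i|\le C$. For large $m$, the eigenvalue above exceeds $2C$ in modulus. Expanding $P^r$ shows that, for every $r$, some product of $r$ of the $\Phi_i$ has norm at least $2^r$.

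The Berger–Wang theorem [15] states that, for a finite set of square matrices,
$$\lim_{r\to\infty}\max_\Pi\|\Pi\|^{1/r}=\limsup_{r\to\infty}\max_\Pi\,(\text{spectral radius of }\Pi)^{1/r},$$
where $\Pi$ ranges over products of length $r$. Hence some admissible product has spectral radius greater than one. Repeating it gives the periodic schedule, and the strict inequality passes to true feeders. ∎

If the curves saturate away from the equilibrium, the same schedule still makes the equilibrium Lyapunov unstable.

### 5.4 Instability with fixed curves

*Proof of the negative half of Theorem 1(ii).* Let $G>e^2$. For a large integer $\Delta$,
$$c:=\frac{G\Delta^\Delta}{(\Delta+1)^{\Delta+1}}>\frac{\Delta^\Delta}{(\Delta-1)^{\Delta+1}}.\tag{25}$$

Let a block of generation $0$ have no children. Let a block of generation $m$ have $\Delta$ children of generation $m-1$. Use (20) with $G_1=G$ and the fractions
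$$\ell_m=(c/G)(1-\ell_{m-1})^{-\Delta},\qquad\ell_{-1}=0.$$
Induction gives $\ell_m\le1/(\Delta+1)$. Each block, attached to the substation, is thus a limit feeder with $\rho<G$ and all $c_k=c$. Set every slope equal to $c$.

The transfer functions from port voltage to head output satisfy
$$L_m^p=\frac{c\,h_p}{(1+L_{m-1}^q)^\Delta},\qquad L_m^q=\frac{c\,h_q}{(1+L_{m-1}^p)^\Delta},\qquad L_{-1}^p=L_{-1}^q=0.$$

Suppose none of these feeders has an eigenvalue with positive real part. Then, by induction, all $L_m$ are holomorphic on $\operatorname{Re}s>0$ and omit $-1$. Indeed, $L_m(s)=-1$ would give a mode with port voltage one and substation voltage zero.

Let $\Omega$ be this half-plane with the zeros of $h_ph_q$ removed. On $\Omega$ the functions also omit $0$. By Montel's theorem, holomorphic functions omitting two fixed values form a normal family.

For large $|s|$, the maps $x\mapsto c\,h(s)(1+x)^{-\Delta}$ contract a small disc about zero into itself. Hence $L_m^p$ converges on an open subset of $\Omega$. By normality and the identity theorem, it converges throughout $\Omega$.

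On the other hand, (25) implies that the decreasing map $\Phi(x)=c(1+x)^{-\Delta}$ has a fixed point $x^*>1/(\Delta-1)$. Its derivative there has modulus $\Delta x^*/(1+x^*)>1$. So $x_\pm=x^*\pm\epsilon$ satisfy $\Phi(x_-)>x_+$ and $\Phi(x_+)<x_-$ for small $\epsilon$.

For small real $s>0$, these inequalities persist when $\Phi$ is multiplied by $h_p(s)$ or $h_q(s)$. Then $L_m^p(s)>x_+$ for even $m$, and $L_m^p(s)<x_-$ for odd $m$. This contradicts convergence.

Some limit feeder therefore has an eigenvalue with positive real part, and so do nearby true feeders. This completes the proof of Theorem 1. ∎

## 6 Discussion

On linearized radial feeders, the local rule (3) can be used well beyond the small-gain value $G=1$. Ordinary first-order inverters with fixed saturating curves allow $G=3.10$. They allow $G=2.15$ with constant delays of up to a tenth of their time constants. A bank of lags allows every $G<\gamma$ and withstands occasional changes of the curves. Beyond $\gamma$, no feeder-independent linear filter gives that guarantee, and no controller that keeps the curves can remove the worst-case sensitivity to sensor errors.

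These limits are worst-case statements. The feeders of Section 5 have widely differing impedances and R/X ratios, and a particular feeder may admit much steeper curves. The proof of Theorem 2 requires very slow lags, so Theorem 3 is the more practical criterion.

The endpoint values $G=\gamma$ and $G=e^2$ are not decided here. For global stability with nonlinear curves that never change, the results place the best filter's limit in $[\gamma,e^2]$ without determining it. Losses, unbalanced phases and mechanical voltage regulators are outside the model.
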